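\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Hh}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}

\title{The Sharp Convergence Rate of Decompositions into Extinction Profiles in the Spectral Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Rate of Decompositions into Extinction Profiles}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bungert, Burger, and Tenbrinck proposed to decompose a datum into nonlinear eigenfunctions by repeatedly subtracting the extinction profile of the gradient flow of a one-homogeneous functional. Under a Poincar\'e inequality they proved that the residuals converge weakly to zero in the spectral case. Under the same assumptions we prove strong convergence and find the exact worst-case rate. For data of finite energy it is $n^{-\alpha}$, where $\alpha=1/\beta-1/2=0.1863\ldots$ and $\beta2^\beta=4$. This order is attained for an explicit functional all of whose flows are spectral. We also find the exact rate for every constant relaxation parameter in $(0,2)$, and show that slowly vanishing relaxation gives the rate $n^{-1/2+\eps}$ for all $\eps>0$.
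\end{abstract}

\section{Introduction}
An expansion into eigenfunctions of a linear operator, such as a Fourier series, converges in norm, and its truncation error is controlled by the regularity of the signal. It is natural to ask the same of expansions into \emph{nonlinear eigenfunctions}, which are used to filter images with edges \cite{gilboa,burger}. These solve $\lambda p\in\partial J(p)$, where $J$ is a convex and absolutely one-homogeneous functional on a Hilbert space $\Hh$, for example the total variation. They are closely tied to the \emph{gradient flow}
\begin{equation}\label{GF}\tag{GF}
u'(t)=-p(t),\qquad p(t)\in\partial J(u(t)),\qquad u(0)=f.
\end{equation}
Under a Poincar\'e inequality $\|u\|\le CJ(u)$ the solution vanishes in finite time, and its final shape is called the \emph{extinction profile} of $f$. One speaks of the \emph{spectral case} if all subgradients $p(t)$ are eigenfunctions. This covers the one-dimensional total variation and several sparsity functionals \cite{bbcn}.

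Bungert, Burger, and Tenbrinck \cite{bbt} suggested subtracting from $f$ its component along the extinction profile and iterating. Their main theorem says that in the spectral case the residuals $f_n$ tend to zero weakly. Later work on computing nonlinear eigenfunctions, such as \cite{bb,lft}, concerns convergence to a single eigenfunction, and we know of no error estimate for this decomposition.

The closest quantitative results concern matching pursuit \cite{mz}, since in the spectral case the profile maximizes $\langle f_n,v\rangle/J(v)$. For dictionaries of unit vectors, Jones \cite{jones} proved strong convergence and DeVore and Temlyakov \cite{dt} proved the rate $n^{-1/6}$ on the convex hull of the dictionary. Sil'nichenko \cite{sil} raised the exponent to about $0.182$, which Klusowski and Siegel \cite{ks} showed to be optimal. For damped steps, the exponents reported in \cite{ks} approach about $0.305$. These theorems do not apply as stated, because here the dictionary is normalized by $J$ and not by the Hilbert norm. Moreover, by \cite{ks}, no argument that uses only the greedy selection can get beyond Sil'nichenko's exponent.

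In this work we determine the worst-case rate in the spectral case. We show that $f_n\to0$ strongly and that
\begin{equation}\label{intro}
\|f_n\|\le CJ(f)\,n^{-\alpha},\qquad \alpha=\frac1\beta-\frac12=0.1863\ldots,\qquad \beta2^\beta=4,
\end{equation}
and we construct a datum of finite energy with $\|f_n\|\ge c\,n^{-\alpha}$ for all $n\ge1$. If all steps are multiplied by $\omega\in(0,2)$, the exact rate has the same form with $\beta=2(\omega/2)^{\beta-1}$, so its exponent tends to $1/2$ as $\omega\to0$. The main new ingredient is an integral of Moreau envelopes of $J$ which never increases along the scheme.

Section~\ref{sec:flows} collects the facts on spectral flows that we need. Section~\ref{sec:scheme} contains the upper and the lower bound, and an example showing that the spectral hypothesis cannot be omitted. In Section~\ref{sec:appl} we apply the results to vanishing relaxation and to the total variation.

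\section{Spectral Flows and Extinction Profiles}\label{sec:flows}
Let $J:\Hh\to[0,\infty]$ be convex, lower semicontinuous, and absolutely one-homogeneous on a real Hilbert space. The flow is defined on the closure of $\dom J$ and does not act on the null-space of $J$. Hence we may assume that $\dom J$ is dense and that the null-space is trivial. As in \cite{bbt}, we assume throughout that
\begin{equation}\label{poincare}
\|u\|\le CJ(u),\qquad u\in\Hh .
\end{equation}
The set $K:=\partial J(0)$ is closed, convex, and symmetric, $J$ is its support function, and $\partial J(u)=\{p\in K:\langle p,u\rangle=J(u)\}$. We scale eigenfunctions to have eigenvalue one. Thus $p$ is an \emph{eigenfunction} if $p\in K$ and $J(p)=\|p\|^2$.

By Brezis' theorem \cite{brezis} (see \cite[Thm.~4.2]{bbcn}), \eqref{GF} has a unique solution for every $f\in\Hh$. It is continuous on $[0,\infty)$, and $u$ and $J(u)$ are locally Lipschitz on $(0,\infty)$. For every $t>0$ their right derivatives are $-p(t)$ and $-\|p(t)\|^2$, where $p(t)$ is the element of minimal norm in $\partial J(u(t))$, and $p$ is right-continuous. Since $\frac{d}{dt}\frac12\|u\|^2=-J(u)\le-\|u\|/C$, the solution has a finite extinction time $T$. We call $f$ \emph{spectral} if $p(t)$ is an eigenfunction for all $t>0$.

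Let $\Pi_t$ be the metric projection onto $tK$, and let
\begin{equation}\label{moreau}
\Phi_t(f):=\min_{v\in\Hh}\Big\{\tfrac12\|f-v\|^2+tJ(v)\Big\}=\max_{q\in tK}\Big\{\langle f,q\rangle-\tfrac12\|q\|^2\Big\}
\end{equation}
be the Moreau envelope of $tJ$. It is differentiable, and its gradient is the $1$-Lipschitz map $\Pi_t$ \cite{moreau}. We have $0\le\Phi_t(f)\le\frac12\|f\|^2$, and $\Phi_t(f)\to0$ as $t\to0$ because $\dom J$ is dense.

The next two lemmas are essentially known, see \cite{bbcn} and, for data as in the second one, also \cite{sbs}. We include proofs to make clear that no compactness is needed.

\begin{lemma}\label{lem:profile}
Let $f\ne0$ be spectral with extinction time $T$. Then the extinction profile $p^*:=\lim_{t\nearrow T}p(t)$ exists and is an eigenfunction with $\|p^*\|\ge1/C$. Moreover, $f\in TK$ and
\begin{equation}\label{corr}
\langle\Pi_tf,p^*\rangle=\min\{t,T\}\,\|p^*\|^2,\qquad t>0 .
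\end{equation}
In particular, $\langle f,p^*\rangle=T\|p^*\|^2$.
\end{lemma}
\begin{proof}
For $0<s<T$ we have
\[
\int_s^T\langle p(s),p(t)\rangle\,dt=\langle p(s),u(s)\rangle=J(u(s))=\int_s^T\|p(t)\|^2\,dt,
\]
while $\langle p(s),p(t)\rangle\le J(p(t))=\|p(t)\|^2$. By right-continuity,
\begin{equation}\label{chain}
\langle p(s),p(t)\rangle=\|p(t)\|^2,\qquad 0<s\le t .
\end{equation}
Hence $\|p(s)-p(t)\|^2=\|p(s)\|^2-\|p(t)\|^2$, and the limit $p^*\in K$ exists. Lower semicontinuity gives $\|p^*\|^2\le J(p^*)\le\lim J(p(t))=\|p^*\|^2$. For $t<T$ we have $0<\|p(t)\|\le C\|p(t)\|^2$ by \eqref{poincare}, so $\|p^*\|\ge1/C$.

The element $q_t:=f-u(t)=\lim_{\delta\searrow0}\int_\delta^tp(s)\,ds$ lies in $tK$, and $q_T=f$. By \eqref{chain}, $\langle p(s),u(t)\rangle=J(u(t))$ for $s\le t$. Thus $\langle q_t,f-q_t\rangle=tJ(u(t))\ge\langle q,f-q_t\rangle$ for all $q\in tK$, which means $q_t=\Pi_tf$. Finally, \eqref{chain} gives $\langle p(s),p^*\rangle=\|p^*\|^2$ for $s<T$, and \eqref{corr} follows by integration. \qed
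\end{proof}

\begin{lemma}\label{lem:chain}
Let $q_1,\dots,q_r$ be non-zero eigenfunctions with $\langle q_i,q_j\rangle=\|q_j\|^2$ for $i\le j$, and let $\tau_1,\dots,\tau_r>0$. Then $\sum_j\tau_jq_j$ is spectral with extinction profile $q_r$.
\end{lemma}
\begin{proof}
If $v=\sum_{j\ge i}s_jq_j$ with $s_j\ge0$, then $J(v)\le\sum_{j\ge i}s_j\|q_j\|^2=\langle q_i,v\rangle$, so $q_i\in\partial J(v)$. Therefore \eqref{GF} is solved by taking $p(t)=q_1,\dots,q_r$ on consecutive intervals of lengths $\tau_1,\dots,\tau_r$. \qed
\end{proof}

\section{The Convergence Rate of the Iterative Scheme}\label{sec:scheme}
Given relaxation parameters $\omega_n\in(0,2)$, we study the scheme
\begin{equation}\label{S}\tag{S}
f_0:=f,\qquad f_{n+1}:=f_n-\omega_nc_np_n^*,\qquad c_n:=\frac{\langle f_n,p_n^*\rangle}{\|p_n^*\|^2},
\end{equation}
where $p_n^*$ is the extinction profile of $f_n$. The scheme of \cite{bbt} is the case $\omega_n\equiv1$. The \emph{spectral case} means that every $f_n$ is spectral. If some $f_n$ vanishes, the decomposition is finite and the scheme stops. All formulas are then read up to this index.

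In the spectral case, $c_n$ is the extinction time $T_n$ of $f_n$ by Lemma~\ref{lem:profile}, and
\begin{equation}\label{energy}
\|f_{n+1}\|^2=\|f_n\|^2-\kappa_nT_n^2,\qquad \kappa_n:=\omega_n(2-\omega_n)\|p_n^*\|^2\ge\frac{\omega_n(2-\omega_n)}{C^2}.
\end{equation}
For $\omega\in(0,2)$ we define $\beta\in(1,2)$, $\gamma\in(0,1)$, and $\alpha=\alpha(\omega)\in(0,\frac12)$ by
\begin{equation}\label{exponents}
\beta=2\Big(\frac\omega2\Big)^{\beta-1},\qquad\gamma:=2-\beta,\qquad\alpha:=\frac1\beta-\frac12=\frac{\gamma}{2(2-\gamma)} .
\end{equation}
The first equation has exactly one root in $(1,2)$, since there its left side increases from $1$ to $2$ and its right side decreases from $2$ to $\omega$. For $\omega=1$, $0.5$, $0.1$, $0.01$ one finds $\alpha\approx0.186$, $0.265$, $0.350$, $0.400$.

\subsection{The Spectral Case: Upper Bound}
A step of the scheme lowers $\Phi_t$ for large $t$ but may raise it for small $t$. The exponent $\gamma$ is chosen so that the first effect compensates the second in
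\[
L_\tau(f):=\int_\tau^\infty\Phi_t(f)\,\frac{dt}{t^{1+\gamma}},\qquad\tau\ge0 .
\]

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $f\ne0$ be spectral with extinction time $T$ and profile $p^*$. Then $L_\tau(f-\theta Tp^*)\le L_\tau(f)$ for all $\theta\in(0,\omega]$ and $\tau\ge0$.
\end{lemma}
\begin{proof}
Fix $t>0$ and put $s:=t/T$. For $r\ge0$ we bound
\[
\frac{d}{dr}\Phi_t(f-rTp^*)=-T\,\langle\Pi_t(f-rTp^*),p^*\rangle
\]
in two ways. Since $\Pi_t$ is $1$-Lipschitz, \eqref{corr} gives the upper bound $T^2\|p^*\|^2(r-\min\{s,1\})$. Since $\Pi_t$ maps into $tK$, we also have the upper bound $TtJ(p^*)=T^2\|p^*\|^2s$. We integrate over $r\in(0,\theta)$, using the first bound for $r\le2s$ and the second for $r>2s$. This gives
\begin{equation}\label{onestep}
\Phi_t(f-\theta Tp^*)\le\Phi_t(f)+T^2\|p^*\|^2\,k(t/T),
\end{equation}
where
\[
k(s):=\begin{cases}\theta s-2s^2,& s\le\theta/2,\\ \theta^2/2-\theta\min\{s,1\},& s\ge\theta/2.\end{cases}
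\]
The function $k$ is continuous with $k(0)=0$. It is constant on $[1,\infty)$ and has derivative $4(\theta/2-s)_+-\theta$ on $(0,1)$. Integration by parts and \eqref{exponents} yield
\begin{align*}
\int_0^\infty\frac{k(s)}{s^{1+\gamma}}\,ds
&=\frac1\gamma\left(\frac{4(\theta/2)^{2-\gamma}}{(1-\gamma)(2-\gamma)}-\frac{\theta}{1-\gamma}\right)\\
&=\frac{\theta\,\big(2(\theta/2)^{\beta-1}-\beta\big)}{\gamma(1-\gamma)(2-\gamma)}\le0 .
\end{align*}
As $k$ is positive on $(0,\theta/2)$ and negative on $(\theta/2,\infty)$, the integral over $(\tau/T,\infty)$ is non-positive, too. It remains to integrate \eqref{onestep} against $t^{-1-\gamma}$ over $(\tau,\infty)$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{poincare} and the spectral case. Let $0<\omega_n\le\omega<2$ for all $n$, and let $\alpha=\alpha(\omega)$.
\begin{enumerate}
\item If $\sum_n\omega_n=\infty$, then $f_n\to0$ strongly in $\Hh$.
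\item If $0<J(f)<\infty$, then for all $n$
\begin{equation}\label{rate}
\|f_n\|\le\|f\|\left(1+\frac{\|f\|^2}{2\alpha J(f)^2}\sum_{j=0}^{n-1}\omega_j(2-\omega_j)\|p_j^*\|^2\right)^{-\alpha}.
\end{equation}
In particular, for $\omega_n\equiv\omega$ and $n\ge1$,
\begin{equation}\label{rate2}
\|f_n\|\le\frac{\|f\|^{1-2\alpha}\,(CJ(f))^{2\alpha}}{\big(\omega(2-\omega)\,n\big)^{\alpha}}\le\frac{CJ(f)}{\big(\omega(2-\omega)\,n\big)^{\alpha}} .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:mono} gives $L_\tau(f_n)\le L_\tau(f)$ for all $n$ and $\tau$. Let $\psi(s):=s-s^2/2$ for $s\le1$ and $\psi(s):=1/2$ for $s\ge1$. Since $f_n\in T_nK$, we may take $q=\min\{t/T_n,1\}f_n$ in \eqref{moreau} and obtain
\begin{equation}\label{below}
\Phi_t(f_n)\ge\|f_n\|^2\,\psi(t/T_n).
\end{equation}

Ad 1.: Choosing $\tau=T_n$ and using \eqref{below}, we find
\begin{equation}\label{modulus}
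\|f_n\|^2\le2\gamma T_n^\gamma L_{T_n}(f)=2\gamma\int_1^\infty\Phi_{sT_n}(f)\,\frac{ds}{s^{1+\gamma}} .
\end{equation}
By \eqref{energy}, $\sum_n\kappa_nT_n^2<\infty$ and $\sum_n\kappa_n=\infty$, so $T_n\to0$ along a subsequence. Along it, the right side of \eqref{modulus} tends to zero by dominated convergence. Since $\|f_n\|$ is decreasing, the whole sequence converges to zero.

Ad 2.: Put $R:=\|f\|^2/J(f)$. Taking $v=(1-t/R)_+f$ in \eqref{moreau} gives $\Phi_t(f)\le\|f\|^2\psi(t/R)$. We insert this and \eqref{below} into $L_0(f_n)\le L_0(f)$ and cancel the finite factor $\int_0^\infty\psi(s)s^{-1-\gamma}\,ds$. The result is
\[
\|f_n\|^2\,T_n^{-\gamma}\le\|f\|^2R^{-\gamma}.
\]
Let $z_n:=\|f_n\|^2/\|f\|^2$, $D:=\|f\|^2/J(f)^2$, and $r:=2/\gamma-1=1/(2\alpha)$. Then $T_n\ge Rz_n^{1/\gamma}$, and \eqref{energy} gives $z_{n+1}\le z_n(1-D\kappa_nz_n^r)$. As long as $z_{n+1}>0$, the inequality $(1-x)^{-r}\ge1+rx$ on $[0,1)$ yields
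\[
z_{n+1}^{-r}\ge z_n^{-r}+rD\kappa_n .
\]
Summation proves \eqref{rate}. Finally, \eqref{rate2} follows from $2\alpha<1$, $\|p_j^*\|\ge1/C$, and \eqref{poincare}. \qed
\end{proof}

The closing recursion is standard in greedy approximation \cite{dt}, and error bounds by a product of two norms, as in \eqref{rate2}, were studied by Temlyakov \cite{tem}. Summing \eqref{S} and \eqref{energy} now turns the weak expansion of \cite{bbt} into a strong one.

\begin{corollary}[Parseval identity]
In the spectral case with $\omega_n\equiv1$, the series $f=\sum_nc_np_n^*$ converges in norm and $\|f\|^2=\sum_nc_n^2\|p_n^*\|^2$.
\end{corollary}

\begin{remark}[Data of infinite energy]
In the setting of Theorem~\ref{thm:upper}, let $\omega_n\equiv\omega$ and suppose that $\Phi_t(f)\le At^\vartheta$ for all $t>0$, where $0<\vartheta<\gamma$. Then \eqref{modulus} gives $\|f_n\|^2\le\frac{2\gamma A}{\gamma-\vartheta}T_n^\vartheta$, and the same recursion with $r=2/\vartheta-1$ gives $\|f_n\|=O(n^{-\vartheta/(4-2\vartheta)})$. For greedy algorithms on such interpolation classes see \cite{liv,bcdd}.
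\end{remark}

\subsection{The Spectral Case: Lower Bound}
One functional shows that the rate is exact for every $\omega$. In this subsection $\Hh=L^2(0,\infty)$ and
\begin{equation}\label{Jex}
J(u):=\max\{\|u\|,G(u)\},\qquad G(u):=\sup_{x>0}\Big|\int_0^xu\Big| .
\end{equation}
This functional is lower semicontinuous, is finite on functions of bounded support, and satisfies \eqref{poincare} with $C=1$. Write $P_x$ for the indicator function of $(0,x)$. The set $K$ contains the unit ball and all $\pm P_x$. Hence the following are eigenfunctions:
\begin{equation}\label{eigs}
P_x\ \text{ for }x\ge1,\qquad\text{and every }p\text{ with }\|p\|=1,\ G(p)\le1 .
\end{equation}

\begin{proposition}\label{prop:spectral}
For the functional \eqref{Jex}, every $f\in\Hh$ is spectral.
\end{proposition}
\begin{proof}
We first identify $K$. A function $q\in\Hh$ with finite variation $\Var(q)$ on $(0,\infty)$ has the form $q(x)=\nu((x,\infty))$ for a signed measure $\nu$ with $|\nu|((0,\infty))=\Var(q)$. If $v\in\Hh$ and $V(x):=\int_0^xv$, then
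\begin{equation}\label{parts}
\int_0^Rqv=\int_{(0,R]}V\,d\nu+q(R)V(R).
\end{equation}
The last term tends to zero along some sequence $R\to\infty$, since $|V(R)|\le\sqrt R\|v\|$ and $q\in L^2$. It follows that $J$ is the support function of the convex set
\[
\{b+q:\ b,q\in\Hh,\ \|b\|+\Var(q)\le1\}.
\]
This set is closed, since the unit ball is weakly compact and both terms are weakly lower semicontinuous. So it equals $K$.

Now let $u\ne0$ and let $p$ be the element of minimal norm in $\partial J(u)$. We have to show that $p$ is an eigenfunction. The Cauchy--Schwarz inequality gives $\|p\|\ge J(u)/\|u\|\ge1$. If $G(u)\le\|u\|$, then $p=u/\|u\|$, and \eqref{eigs} applies.

Let $G(u)>\|u\|$, let $U(x):=\int_0^xu$, and write $p=b+q$ as above. Then
\[
G(u)=\langle p,u\rangle\le\|b\|\|u\|+\int U\,d\nu .
\]
This forces $b=0$, $|\nu|$ to be a probability measure, and $\nu^\pm$ to be concentrated on $E^\pm:=\{U=\pm G(u)\}$. Let $V(x):=\int_0^xp$. For $x\in E^\pm$ we have $\pm P_x\in\partial J(u)$, so the minimality of $p$ implies $\pm V(x)=\langle p,\pm P_x\rangle\ge\|p\|^2$. On the other hand, \eqref{parts} with $v=q=p$ and monotone convergence give $\|p\|^2=\int|V|\,d|\nu|$. Hence $|V|=\|p\|^2$ on the support of $\nu$. On each complementary interval $V$ is affine, on an unbounded one it is constant, and $V(0)=0$. Therefore $G(p)=\|p\|^2\ge\|p\|$, that is, $J(p)=\|p\|^2$. \qed
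\end{proof}

\begin{theorem}\label{thm:lower}
Let $J$ be given by \eqref{Jex} and let $\omega_n\equiv\omega\in(0,2)$. There are $f\in\dom J$ and $c>0$ such that the iterates of \eqref{S} satisfy $\|p_n^*\|=1$ and
\[
\|f_n\|\ge c\,(n+1)^{-\alpha(\omega)},\qquad n\ge0 .
\]
\end{theorem}

As in the lower bounds for matching pursuit \cite{lt,ks}, we prescribe the residuals and use a new orthogonal direction in each step. Here, however, the functional is fixed in advance. Each residual will be a decreasing staircase plus a small tail which determines the extinction profile. A step removes some mass from the top stair and appends almost twice this mass at the far end, at about $\omega/2$ times the height. By \eqref{exponents}, this nearly preserves the $L^\beta$-norm.

\begin{proof}
Put $\rho:=\omega/2<1$, so that $2\rho^{\beta-1}=\beta$, and define
\[
A_i:=i^{-3/\beta},\qquad\sigma(i):=\lfloor\rho^{-\beta/3}(i-1)\rfloor,\qquad B_i:=A_{\sigma(i)} .
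\]
We work with $i\ge I$, where the integer $I$ is sufficiently large in terms of $\omega$. Constants in $O(\cdot)$ depend only on $\omega$, and not on $I$. We have
\begin{equation}\label{levels}
\sigma(i)\ge i+2,\qquad B_i\ge\rho A_{i-1},\qquad B_i=\rho A_i\,(1+O(1/i)).
\end{equation}

\emph{Step 1: The staircase.} We construct numbers $I^3=Y_I<Y_{I+1}<\dots$, and let $\phi$ be the non-increasing function equal to $A_I$ on $(0,Y_I)$ and to $B_j$ on $(Y_j,Y_{j+1})$. We will ensure that
\begin{equation}\label{hyp}
S_j:=\int_0^{Y_j}\min\{\phi,A_j\}^\beta\ge\frac12 .
\end{equation}
Note that $S_I=1$. Suppose that $Y_I,\dots,Y_i$ are defined and that \eqref{hyp} holds for $I\le j\le i$. Then $Y_j\ge j^3/2$ for these $j$.

For $k\in\{i,i+1\}$ let $j(k)$ be the least $j\ge I$ with $\sigma(j)>k$. Then $\rho^{\beta/3}k<j(k)\le i$. So $X_k:=Y_{j(k)}$ is already defined, and $X_k\ge\rho^\beta k^3/2$. However the construction is continued,
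\begin{equation}\label{plateau}
\phi\ge A_k\ \text{ on }(0,X_k),\qquad\phi\le A_{k+1}\ \text{ beyond }X_k .
\end{equation}
Let $M_k$ be the largest integer strictly smaller than $X_k(A_k-A_{k+1})/(\omega A_k)$. It is at least of order $k^2$, so $M_k\ge k$ for large $I$. Since $A_{k-1}\ge(1+1/k)A_k$, we obtain
\begin{equation}\label{mass}
\omega A_k<\frac{X_k(A_k-A_{k+1})}{M_k}\le\omega A_{k-1}\le2B_k .
\end{equation}

\emph{Stage} $k$ consists of $M_k$ steps, during which a height $a_n$ decreases from $A_k$ to $A_{k+1}$ in equal decrements $a_n-a_{n+1}$. The steps are numbered consecutively through the stages, starting with $n=0$ and $a_0=A_I$. For $n$ in stage $k$ put
\[
x_n:=X_k,\quad b_n:=B_k,\quad m_n:=x_n(a_n-a_{n+1}),\quad W_n:=m_n^2\Big(1-\frac1{x_n}\Big),
\]
and define $\eps_n$ by
\begin{equation}\label{eps}
m_n^2=\omega\,(a_nm_n+\eps_nW_n).
\end{equation}
By \eqref{mass} and \eqref{levels}, the sequence $m_n$ is non-increasing, $m_n\le2b_n$, and $m_n=2b_n(1+O(1/k))$. For large $I$ we have $x_n\ge2$, and therefore
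\[
0<\eps_n=\frac{1-\omega a_n/m_n}{\omega(1-1/x_n)}\le\frac2\omega\Big(1-\frac{A_{k+1}}{A_{k-1}}\Big)=O(1/k).
\]

These quantities are available in the stages $i$ and $i+1$. So for $n$ in stage $i$ we can define $\ell_n$ by
\begin{equation}\label{ell}
b_n^2\ell_n=(1-\eps_n)^2W_n-\eps_{n+1}^2W_{n+1}.
\end{equation}
The right side equals $m_n^2(1+O(1/i))$ and is at most $(1-\eps_n)^2m_n^2$. Hence
\begin{equation}\label{twice}
b_n\ell_n=2m_n(1+O(1/i)),
\end{equation}
and for large $I$
\begin{equation}\label{bounds}
\eps_n\le\frac14,\qquad0<\ell_n\le4,\qquad m_n\le\frac{b_n\ell_n}{1-\eps_n}\le2m_n .
\end{equation}
We set $Y_{i+1}:=Y_i+\sum\ell_n$, where the sum runs over stage $i$. By \eqref{plateau},
\[
S_{i+1}-S_i=B_i^{\beta-1}\sum b_n\ell_n-X_i\big(A_i^\beta-A_{i+1}^\beta\big).
\]
We have $\sum m_n=X_i(A_i-A_{i+1})$. By \eqref{levels}, \eqref{twice}, and $2\rho^{\beta-1}=\beta$, each of the two terms on the right is
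\[
\beta A_i^{\beta-1}X_i(A_i-A_{i+1})\,(1+O(1/i)).
\]
Their difference is thus $O(i^{-2})X_iA_i^\beta$. Since $X_iA_i^\beta\le S_i$, we get $S_{i+1}\ge(1-c_\omega i^{-2})S_i$ with $c_\omega$ depending only on $\omega$. The same holds for the earlier stages, so $S_{i+1}\ge\prod_{j\ge I}(1-c_\omega j^{-2})\ge1/2$ for large $I$. This closes the induction, and $I$ is fixed from now on.

\emph{Step 2: The eigenfunctions.} Let $y_0:=Y_I$ and $y_{n+1}:=y_n+\ell_n$, and let $e_n$ be the indicator function of $(y_n,y_{n+1})$. Then $x_n\le y_n$. With $\eta_n:=\eps_{n+1}/(1-\eps_n)\le1/3$ define
\[
w_n:=\sum_{j\ge n}(-1)^{j-n}\,\eta_n\cdots\eta_{j-1}\,\frac{b_j}{1-\eps_j}\,e_j ,
\]
where the empty product is one. By \eqref{ell}, $b_je_j/(1-\eps_j)$ has squared norm $W_j-\eta_j^2W_{j+1}$. The $e_j$ are orthogonal and the $W_j$ are bounded, so the series converges and telescoping gives $\|w_n\|^2=W_n$. By construction,
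\begin{equation}\label{wrec}
(1-\eps_n)w_n=b_ne_n-\eps_{n+1}w_{n+1}.
\end{equation}
The integrals of the terms of the series alternate in sign. By \eqref{bounds} and the monotonicity of $m_j$, the first lies in $(0,2m_n]$, and each is at most $2/3$ times the previous one in modulus. Hence $0\le\int_0^xw_n\le2m_n$ for all $x$. It follows that
\[
p_n:=\frac{P_{x_n}}{x_n}-\frac{w_n}{m_n}
\]
satisfies $G(p_n)=1$ and $\|p_n\|^2=1/x_n+W_n/m_n^2=1$. By \eqref{eigs}, it is an eigenfunction.

\emph{Step 3: The iterates.} Define
\[
h_n:=\min\{\phi,a_n\}\,P_{y_n},\qquad f_n:=h_n-\eps_nw_n .
\]
By \eqref{plateau}, $h_n-h_{n+1}=(a_n-a_{n+1})P_{x_n}-b_ne_n$. Together with \eqref{wrec} and \eqref{eps}, this gives
\[
f_n-f_{n+1}=m_np_n,\qquad\langle f_n,p_n\rangle=a_n+\frac{\eps_nW_n}{m_n}=\frac{m_n}\omega .
\]
So $(f_n)$ solves \eqref{S}, provided that $p_n$ is the extinction profile of $f_n$. To verify this, write
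\[
f_n=\big[h_n-\eps_n(a_n-a_{n+1})P_{x_n}\big]+\eps_nm_np_n .
\]
The bracket equals a constant larger than $a_{n+1}$ on $(0,x_n)$, equals $\phi\le a_{n+1}$ on $(x_n,y_n)$, and vanishes beyond $y_n$. It is therefore a positive combination of finitely many $P_{\xi_1},\dots,P_{\xi_r}$ with $y_n\ge\xi_1>\dots>\xi_r=x_n$. We have $\langle P_{\xi_i},P_{\xi_j}\rangle=\|P_{\xi_j}\|^2$ for $i\le j$ and $\langle P_{\xi_i},p_n\rangle=1=\|p_n\|^2$. Since $\eps_nm_n>0$, Lemma~\ref{lem:chain} shows that $p_n^*=p_n$. The same representation shows that $f:=f_0$ lies in $\dom J$.

\emph{Step 4: The estimate.} For $n$ in stage $i$ we have $a_n\ge A_{i+1}$ and $y_n\ge Y_i$, so $\int h_n^\beta\ge(A_{i+1}/A_i)^\beta S_i\ge1/4$. H\"older's inequality gives $\int h_n^\beta\le\|h_n\|^\beta y_n^{1-\beta/2}$, and $y_n\le I^3+4n$ by \eqref{bounds}. As $h_n$ and $w_n$ are orthogonal,
\[
\|f_n\|\ge\|h_n\|\ge4^{-1/\beta}\,(I^3+4n)^{-\alpha},
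\]
which is the claim. \qed
\end{proof}

\begin{remark}[Finite dimensions]
The sublevel sets of \eqref{Jex} are not compact, but as a bound uniform in the dimension, \eqref{rate2} has the exact order in finite-dimensional spaces as well. Given $N$, replace $\eps_{N+1}$ by zero in the definitions of $\ell_N$ and $\eta_N$. The proof remains valid for $f_0,\dots,f_N$, and $J(f_0)\le A_IY_I+m_0$ independently of $N$. These iterates lie in $\Hh_N:=\operatorname{span}\{P_{y_0},e_0,\dots,e_N\}$. The orthogonal projection onto $\Hh_N$ does not increase $J$, so subgradients of $J|_{\Hh_N}$ are subgradients of $J$. Thus the flows of $J|_{\Hh_N}$ are flows of $J$, and all of them are spectral.
\end{remark}

\subsection{The General Case}
A numerical experiment in \cite{bbt} indicates that a remainder can survive outside the spectral case. The following example confirms that the spectral hypothesis cannot be dropped from Theorem~\ref{thm:upper}, for any choice of relaxation.

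\begin{proposition}
Let $J(u)=\max\{|u_1+4u_2|,|u_1-u_2|\}$ on $\mathbb R^2$ and $f=(0,14)$. Then \eqref{S} gives $f_n=f$ for all $n$.
\end{proposition}
\begin{proof}
Let $p(t)$ equal $(1,4)$ on $[0,3)$, $(-1,1)$ on $[3,5)$, and $(-1,0)$ on $[5,6)$. The resulting path runs from $f$ through $(-3,2)$ and $(-1,0)$ to the origin. On the first segment $J(u)=u_1+4u_2$, on the second $J(u)=u_2-u_1$, and on the third $J(u)=-u_1$. All three vectors lie in $K$, since $(-1,0)=-\frac15(1,4)+\frac45(-1,1)$. So the path solves \eqref{GF}, and the extinction profile $(-1,0)$ is orthogonal to $f$. \qed
\end{proof}

\section{Applications}\label{sec:appl}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that shorter steps improve the worst-case order. We use this to obtain an almost optimal expansion, and then return to the model example of \cite{bbt}.

\subsection{Vanishing Relaxation}
\begin{corollary}\label{cor:half}
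Assume \eqref{poincare} and the spectral case, let $f\in\dom J$, and let $\omega_n=1/\log(n+3)$. Then $\|f_n\|=O(n^{-1/2+\eps})$ for every $\eps>0$. No prescribed sequence $(\omega_n)$ in $(0,2)$ achieves an exponent larger than $1/2$ for all such $J$ and $f$.
\end{corollary}
\begin{proof}
By \eqref{exponents}, $(2/\omega)^{\beta-1}\le2$. Hence $\beta\to1$ and $\alpha(\omega)\to1/2$ as $\omega\to0$. Fix $\omega$ with $\alpha(\omega)>1/2-\eps$, and fix $N$ with $\omega_N\le\omega$. Since $f_N\in\dom J$, we can apply \eqref{rate} to the scheme started at $f_N$. This gives $\|f_n\|=O((n/\log n)^{-\alpha(\omega)})$.

For the second claim let $J$ be the $\ell^1$-norm on $\ell^2$. Its flow is soft thresholding, which is spectral. If a vector has a unique entry of largest modulus, step $n$ multiplies this entry by $1-\omega_n$ and leaves the others unchanged. Given $\delta>0$, choose the $j$-th entry of $f$ in $[j^{-1-\delta},2j^{-1-\delta}]$ so that no quotient of two different entries equals a quotient of finite products of the numbers $|1-\omega_n|$. This is possible, since each choice has to avoid only countably many values. Then no ties occur, each step changes one entry, and $\|f_n\|^2\ge\sum_{j>n}j^{-2-2\delta}$. \qed
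\end{proof}

\subsection{The 1D Total Variation}
Let $J=\mathrm{TV}$ on the functions of mean zero in $L^2(0,1)$. Here \eqref{poincare} holds with $C=1/2$, and all data are spectral \cite{bbcn,bbt}. The scheme of \cite{bbt} therefore expands every such signal into an $L^2$-convergent series of eigenfunctions, and
\[
\Big\|f-\sum_{j=0}^{n-1}c_jp_j^*\Big\|_{L^2}\le\frac12\,\mathrm{TV}(f)\,n^{-0.1863},\qquad n\ge1 .
\]
With the relaxation of Corollary~\ref{cor:half}, the error is $O(n^{-1/2+\eps})$ for every signal of bounded variation. Theorem~\ref{thm:lower} describes the worst case over all spectral functionals, and we do not claim that these bounds are sharp for this particular one.

\end{document}
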